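# A SHORT PROOF OF THE HARMONIC LOWER BOUND FOR A CLASS OF SET COVERING HEURISTICS

Claude

*Autonomous unpublished manuscript*

In [3], Ho showed that no set covering heuristic that ranks columns in a fixed way by cost and number of uncovered rows has a worst case bound below $H(d)=1+\frac12+\dots+\frac1d$, where $d$ is the largest column sum. We prove this with one example and one comparison, without any case analysis. The same example gives the version for prime covers.

*Key words:* Set Covering, Greedy Heuristics, Worst Case Analysis, Lower Bounds.

## 1. Introduction

The greedy heuristic for Set Covering returns a cover whose cost is at most $H(d)$ times the optimum. This is due to Johnson [4] and Lovász [5] for unit costs and to Chvátal [2] in general. Ho [3, Theorem 1] proved that the factor cannot be lowered by replacing the greedy criterion with another function of a column's cost and its number of uncovered rows. His proof branches on the behavior of that function, passes to a smallest exceptional $d$, and uses three families of examples. Prime covers take a further case analysis.

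Our proof adapts the layered example that Johnson [4] used against the greedy heuristic. We cut each layer into whatever pieces the given heuristic likes best. The idea of taking a best choice from each of $d$ nested ranges already appears in [3, (6)], where it is applied to costs. Applying it to the sizes of the pieces, with all costs nearly equal, removes the cases. One spare cost removes the need to rearrange the matrix when ties occur. No earlier result is used.

The closest later work is that of Angelopoulos and Borodin [1] on the wider class of priority algorithms. They use an adaptive adversary to match Slavík's bound [6] for the greedy heuristic, which is expressed in the number of rows. Our main proof needs neither an adaptive adversary nor a recurrence. We borrow their method only for a supplement, Theorem 3.

The problem is

$$\operatorname{Min}\{cx \mid Ax\ge e,\ x \text{ binary}\}, \tag{1}$$

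where $A$ is an $m\times n$ zero-one matrix with no zero row or column, $e$ is a vector of ones, and all costs $c_j$ are positive. As in [3], $M$ and $N$ are the sets of rows and columns, $M_j$ is the set of rows covered by column $j$, and $N_i$ is the set of columns covering row $i$. We put

$$d=\operatorname*{Max}_{j\in N}|M_j|,\qquad H(d)=\sum_{h=1}^d\frac1h .$$

A cover is *prime* if no column can be removed from it. Let $Z_{\rm heu}$ and $Z_{\rm opt}$ be the costs of the heuristic cover and of an optimal cover. A *worst case bound* for $d$ is a number $Q_d$ such that $Z_{\rm heu}/Z_{\rm opt}\le Q_d$ for every problem with largest column sum $d$.

## 2. Algorithm I

Let $f(c,k)$ be any real-valued function of a cost $c>0$ and an integer $k\ge1$. Ho's Algorithm I is the following.

*Step 0.* Put $R_1=M$ and $r=1$.

*Step 1.* If $R_r$ is empty, go to Step 2. Otherwise put $k_{rj}=|M_j\cap R_r|$. Among the columns with $k_{rj}\ge1$, choose a column $j^*$ minimizing $f(c_j,k_{rj})$. Put $R_{r+1}=R_r\setminus M_{j^*}$, increase $r$ by one and repeat Step 1.

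*Step 2.* Return the chosen columns.

We call $(c_j,k_{rj})$ the *pair* of column $j$ at iteration $r$. The greedy heuristic is the case $f(c,k)=c/k$.

A fixed tie breaking rule orders distinct pairs that have the same value of $f$. Thus $f$ and this rule define a linear order $\prec$ on pairs, and Step 1 chooses a column whose pair comes first. This is the relation that Ho writes as $f(c,k)\le f(c',k')$ and uses throughout his proof; see [3, (5)–(12)]. We assume nothing about the choice between columns with the same pair. It may use all the data of the problem. (Section 3 discusses rules that also use further data to separate distinct pairs.)

**Theorem 1** (Ho). *Let Algorithm I be used with any function $f$ and any tie breaking rule as above. For every $d\ge1$ and $\epsilon>0$ there is a problem with largest column sum $d$ for which*

$$\frac{Z_{\rm heu}}{Z_{\rm opt}}\ge\frac{H(d)}{1+\epsilon}. \tag{2}$$

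*Hence no worst case bound $Q_d$ is smaller than $H(d)$.*

**Proof.** Fix a set $C$ of $d+1$ costs in $[1,1+\epsilon]$. For $h=1,\dots,d$, let

$$(a_h,s_h)\ \text{ be the first pair of }\ C\times\{1,\dots,h\}\ \text{ in the order }\prec. \tag{3}$$

Choose $b\in C$ different from $a_1,\dots,a_d$.

The rows of the problem form $d$ layers, numbered $1,\dots,d$, of $q=d!$ rows each. The columns are of two kinds.

- *Blocks.* Each layer $h$ is partitioned into $q/s_h$ blocks of size $s_h$ and cost $a_h$.
- *Transversals.* The set of all rows is partitioned into $q$ transversals of cost $b$, each containing one row from every layer.

The largest column sum is $d$.

We claim that no transversal is ever chosen. Suppose that only blocks have been chosen so far, and let $h$ be the highest layer with an uncovered row. Since blocks are disjoint, the block containing that row is wholly uncovered and has pair $(a_h,s_h)$. A transversal has at most $h$ uncovered rows. If it has any, its pair lies in $C\times\{1,\dots,h\}$, and differs from $(a_h,s_h)$ because $b\ne a_h$. By (3), the block is strictly preferred. So the next column chosen is again a block.

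The heuristic therefore returns all the blocks. The transversals also form a cover, so

$$Z_{\rm heu}=\sum_{h=1}^d a_h\frac{q}{s_h}\ge\sum_{h=1}^d\frac qh=qH(d),\qquad Z_{\rm opt}\le qb\le q(1+\epsilon).\qquad\square$$

One may try to improve the heuristic cover by discarding redundant columns. Ho's second theorem says that this does not help in the worst case. It needs no new example.

**Theorem 2** (Ho). *Under the assumptions of Theorem 1, its conclusion also holds if the heuristic cover is reduced to a prime cover by deleting redundant columns.*

**Proof.** The blocks partition the rows, so none can be deleted. $\square$

## 3. Extensions of Algorithm I

The proof of the main theorem is complete. This section treats other tie breaking rules, and heuristics that select a row before selecting a column.

Ho's informal description lets the tie breaker use any available data, although his proof works with a fixed order on pairs. Some restriction is necessary. If $f$ is constant and the tie breaker always takes a column of a fixed optimal cover, the ratio is 1. The bound does hold, however, when columns are ranked by any of their own data and the history of the run.

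To make this precise, view a column as a triple $(j,c_j,M_j)$. Before each iteration, a *priority heuristic* fixes a linear order on all possible triples. The order may depend on $m$, $n$, $d$ and the sequence of triples already chosen. The heuristic then chooses the first column of the problem that meets $R_r$. This includes Algorithm I with any $f$ when tied columns are ranked by original column sum, location of ones, index, or earlier values of $k_{rj}$. The proof below applies the adversary method of [1] with $d$ fixed.

**Theorem 3.** *For every priority heuristic and every $d\ge1$, there is a problem with unit costs and largest column sum $d$ for which $Z_{\rm heu}/Z_{\rm opt}\ge H(d)$.*

**Proof.** Put $q=d!$, $m=dq$ and $n=m+q$. We construct the run first, starting from $R_1=M$. Call $S\subseteq M$ *allowed at $r$* if

$$|S\cap R_p|\le\lceil |R_p|/q\rceil\qquad\text{for all } p\le r.$$

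While $R_r\neq\emptyset$, consider the unit cost triples whose index is unused and whose set meets $R_r$ and is allowed at $r$. There are such triples, since singletons are always allowed. Let $(j_r,1,S_r)$ be the first of them in the heuristic's current order, and put $R_{r+1}=R_r\setminus S_r$. The process ends after $t\le m$ iterations.

List the rows in the order in which they were covered, and deal them cyclically into $q$ sets $T_1,\dots,T_q$ of size $d$. Each $R_r$ is a final segment of the list, so these sets are allowed at every iteration. The problem consists of the columns $(j_r,1,S_r)$ and of unit cost copies of $T_1,\dots,T_q$, at least one of each, on the other $n-t\ge q$ indices. Allowed sets have at most $d$ rows, so the largest column sum is $d$.

Every column other than $j_1,\dots,j_{r-1}$ is allowed at $r$. By induction on $r$, the heuristic applied to this problem chooses $j_1,\dots,j_t$. Thus $Z_{\rm heu}=t$, while $Z_{\rm opt}\le q$.

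Finally, $|R_{r+1}|\ge g(|R_r|)$, where $g(u)=u-\lceil u/q\rceil$ is nondecreasing on the integers. So $t$ is at least the number of applications of $g$ that take $dq$ to 0. Exactly $q/h$ applications take $hq$ to $(h-1)q$, and hence $t\ge qH(d)$. $\square$

We return to the tie breaking rules of Section 2. Ho's Algorithm II first selects an uncovered row $i$, and then chooses a column as in Step 1, but from $N_i$ only. Algorithm II.1 selects a row with $|N_i|$ smallest. Algorithm II.2 selects a row of largest *penalty*. The penalty is the difference between the values of $f$ for the second best and the best column in $N_i$, and is infinite if $|N_i|=1$. The example of Section 2 also gives the lower bound of [3, Theorem 4].

**Theorem 4** (Ho). *Let Algorithm II.1 or II.2 be used with any $f$. Suppose that ties between columns are broken as in Section 2, and ties between rows by smallest index. Then no worst case bound $Q_d$ is smaller than $H(d)$, for any $d\ge1$.*

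**Proof.** Take two copies of each column in the example of Theorem 1, and number the rows so that higher layers come first. Every uncovered row has $|N_i|=4$ and penalty 0. Both algorithms therefore select a row in the highest layer not yet fully covered. As in Theorem 1, the block through this row is strictly preferred to the transversal through it. So one copy of each block is chosen, and (2) follows. $\square$

## 4. Conclusion

The lower bound for Algorithm I rests on one observation. When $h$ layers remain, no column covers more than $h$ new rows. Whichever of the possible pairs the heuristic prefers, layer $h$ can be tiled by columns with that pair, and the tiling costs at least $q/h$.

Our example has $d\cdot d!$ rows, against at most $d^2$ in [3]. This does not affect the theorem, whose bound depends on $d$ alone. By Chvátal's upper bound [2] for $f(c,k)=c/k$, the constant $H(d)$ in Theorem 1 cannot be increased.

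## References

[1] S. Angelopoulos and A. Borodin, "The power of priority algorithms for facility location and set cover", *Algorithmica* 40 (2004) 271–291.

[2] V. Chvátal, "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research* 4 (1979) 233–235.

[3] A.C. Ho, "Worst case analysis of a class of set covering heuristics", *Mathematical Programming* 23 (1982) 170–180.

[4] D.S. Johnson, "Approximation algorithms for combinatorial problems", *Journal of Computer and System Sciences* 9 (1974) 256–278.

[5] L. Lovász, "On the ratio of optimal integral and fractional covers", *Discrete Mathematics* 13 (1975) 383–390.

[6] P. Slavík, "A tight analysis of the greedy algorithm for set cover", *Journal of Algorithms* 25 (1997) 237–254.
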